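# Twin Logs: Sharp Limits on Warm-Starting a Gated Bandit from an Unordered History

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated Decoupled Compositional Bandits (GDCB; Miroshnichenko, 2026) are warm-started by passing historical (context, executed action, reward) tuples to a posterior update and a regression. The GDCB analysis credits each tuple as one live episode, for any prior policy and any size of context scaler. We determine what such a log is worth in the worst case.

Our main result is the construction of **twin logs**. Two systems have arm effects of opposite sign, each of order $1/\sqrt n$, where $n$ is the number of visits per context. Their unordered logs have *exactly the same distribution*, however many contexts there are. The prior policies adapt only once per context, and the gate may randomise half of all decisions. The construction works for every smooth increasing response curve, including the additive, multiplicative and logistic ones.

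We deduce minimax rates, sharp up to constants, for every context schedule and every acceptance probability $\rho\le 1/2$. A log of $N$ episodes spread evenly over $d\le N/2$ contexts has effective size $N/(1+\rho^2d)$ for the best procedure that ignores the order of the episodes. If the order is used, the effective size is $N$. The construction also shows that the sign of a common odds ratio is not identified from the $2\times2$ tables of two-stage adaptive trials of unknown design.

## 1 Introduction

### 1.1 A situation shared by pricing and clinical data

A rental operator has priced $d$ listings for $n$ nights each, choosing between a low and a high multiplier. A hospital network has treated $n$ patients at each of $d$ sites, choosing between two doses. In both cases each context has its own baseline, the same arm is better everywhere, and past decisions reacted to past outcomes by a rule that nobody recorded.

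A successor system must learn the better arm from this history. It will typically count successes, fit a ridge regression or compute a posterior. Each of these returns the same answer if the log is shuffled. We call such procedures **order-blind**.

### 1.2 The gap in existing guarantees

Ignoring the order appears harmless, because the reward likelihood depends on neither the order nor the policy. It is known that feedback biases particular estimators. If an arm is favoured after a lucky start, regression to the mean makes it look worse than it is. One might still hope to detect and remove this bias by pooling many contexts, since they all share one arm effect.

We show that this is impossible. Feedback can reproduce the entire distribution of the data generated by the opposite effect.

### 1.3 Contributions

1. **Twin Logs** (Theorem 1): exact, finite-sample non-identification of the better arm, at the largest possible scale.
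2. **Minimax Value of a Log** (Theorem 2): matching bounds with and without the order, for every schedule and with no logarithmic factors.
3. **Cold-Start Compression** (Theorem 3): for $\rho=1/2$, the minimax regret over $T$ live episodes is of order $T/\sqrt{T+N/d}$ after an order-blind warm start. With the order it is $T/\sqrt{T+N}$.

### 1.4 Relationship to the GDCB paper

The Gate-Induced Equivalence theorem of Miroshnichenko (2026) asserts that executed actions have the same law under the historical and live policies. This cannot hold in general, because the identity gate meets its hypotheses. The practical conclusions drawn from it could nevertheless survive, since the likelihood is policy-free. The table shows how far they do for $d$ equally visited contexts.

| GDCB claim | Sharp form for order-blind warm starts |
|---|---|
| Behind a stationary gate, any log is as good as on-policy data | True up to constants exactly when $\rho=O(d^{-1/2})$ |
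| Uncertainty in the scaler does not slow the bandit | At $\rho=1/2$, accuracy $\varepsilon$ in the arm needs $N\asymp d/\varepsilon^2$, enough to fit the whole scaler to that accuracy |
| $N$ logged episodes replace $N$ live ones in the bandit loop | At $\rho=1/2$, they replace about $N/d$ |

## 2 Related Work

### 2.1 Adaptive Linear Models

Khamaru et al. (2021) show that adaptivity can inflate the squared error of one coefficient by a factor $d\log N$. Their design chooses all $d$ regressors adaptively. Lin et al. (2023) remove the factor $d$ when few regressors are adaptive and the others are drawn independently of them. Here only one binary regressor is adaptive, and the factor $d$ comes from discarding the order.

### 2.2 Panels with Feedback

Nickell (1981) and Mikusheva and Sølvsten (2023) compute the bias of least squares under feedback. Corrections that use the time index go back to Anderson and Hsiao (1981), and our ordered upper bound uses their differencing idea. Bonhomme, Dano and Graham (2023) show that feedback can prevent point identification of a binary-choice coefficient even from ordered data. In our model the order always recovers the *sign* from sufficiently many revisited contexts. Without the order, the sign is lost too.

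### 2.3 Stratified Tables and the Likelihood Principle

Without feedback, a common effect can be pooled across many small tables (Mantel and Haenszel, 1959). Zeng et al. (2024) obtain squared error $O(1/N+d/N^2)$ for a homogeneous effect from i.i.d. data. Our results raise this to order $d/N$ after a single adaptation per context. Robins and Ritov (1997) gave the classical example in which procedures that ignore the propensities fail. Their example relies on heterogeneous effects and contexts that do not repeat, whereas ours has one common effect and repeated contexts.

### 2.4 Warm Starts and Inference after Adaptive Sampling

Shivaswamy and Joachims (2012) study warm starts from non-adaptive samples. Nie et al. (2018), Hadad et al. (2021) and Chen and Andrews (2023) correct for adaptivity using the selection rule, the propensities and the batch structure, respectively. Theorem 1 shows that some information of this kind is necessary in our setting.

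The reduction to two mixtures is standard (Tsybakov, 2009), and the symmetric pair of states in our proof is an exchangeable pair in the sense of Stein (1986). To our knowledge, the construction that makes the two mixtures coincide is new.

## 3 The Framework

### 3.1 Notation

A known schedule $x_1,\dots,x_N$ visits context $x$ a total of $n_x$ times. Let

$$N_k=\sum_x n_x\,\mathbf 1\{n_x\ge k\},$$

with the convention $0^{-1/2}=\infty$. Arms and rewards take values in $\{-1,+1\}$. The **table** of a context is the $2\times2$ array that counts its visits by executed arm and reward.

### 3.2 The logging protocol

In episode $t$:

1. The prior policy proposes an arm $a_t$. It may use the schedule, the past and private randomness.
2. The gate accepts with probability $\rho\in(0,1/2]$ and then sets $e_t=a_t$. Otherwise $e_t$ is a fair coin. The gate's randomness is independent of everything else.
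3. A fresh reward $r_t$ is drawn with mean $u(\delta(x_t)+ve_t)$.
4. The tuple $(x_t,e_t,r_t)$ is logged.

The scaler $\delta$ takes values in $[-1/4,1/4]$, as does the arm effect $v$. The analyst knows $u$ and $\rho$, but not $\delta$, $v$ or the policy.

### 3.3 The core assumption

**Assumption (Response curve).** The function $u$ is smooth on a neighbourhood of $[-1/2,1/2]$, with $u(0)=0$, $u'>0$ and $|u|<1$.

The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $u$. We write the mean reward as $\beta+\gamma e$, where

$$\beta=\tfrac12\big(u(\delta+v)+u(\delta-v)\big),\qquad \gamma=\tfrac12\big(u(\delta+v)-u(\delta-v)\big).\tag{1}$$

The half-gap $\gamma$ has the sign of $v$, and $|\gamma|\asymp|v|$.

### 3.4 The warm-start problem

A rule $\hat a$ reads the log and recommends an arm. Its worst-case simple regret is

$$\sup_{v,\ \delta,\ \text{policy}}\ |v|\;\mathbb P(\hat a\ne\operatorname{sign}v).$$

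Let $\mathcal R_{\rm ord}$ be the infimum of this quantity over all rules. Let $\mathcal R_{\rm blind}$ be the infimum over order-blind rules, which are the randomised functions of the tables. These include ridge fits, cross-fitting on random folds, and every posterior formed from the reward likelihood.

## 4 Structural Theorems

### 4.1 Theorem 1 — Twin Logs

A **two-stage policy** proposes uniformly for a number of visits drawn in advance. It then inspects the outcomes once, chooses a bias, and proposes i.i.d. arms with that bias for the remaining visits.

**Theorem 1 (Twin Logs).** *There is $c_0>0$, depending only on $u$, with the following property. Let $n\ge1$ and $0<v\le c_0\rho/\sqrt n$. Then there are a distribution $w$ on a finite set of states $s$, scaler values $\delta_s$, and two-stage policies $\pi_s^+,\pi_s^-$ such that the following experiment gives the same law for $\sigma=+1$ and $\sigma=-1$:*

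> *Draw $s\sim w$. Run $\pi_s^\sigma$ for $n$ visits to a context with scaler value $\delta_s$ and arm effect $\sigma v$. Report the table.*

*Proof sketch.* The policy marks a random subset of its first-stage visits. From the marked data it draws a partner state, in such a way that the true state and the partner are exchangeable. It then biases the second stage so that the unmarked data are equally well explained by the partner with the opposite effect. Only certain pairs of states admit such a bias. We arrange these pairs in a ladder-shaped graph on which every posterior has a fractional perfect matching. The full proof is in Appendices A.1 and A.2. ∎

**Corollary 1 (Pooling does not help).** *Let $0<v\le c_0\rho/\sqrt n$.*

*(a) For any schedule with $\max_x n_x\le n$, every order-blind rule errs with probability at least $1/2$ on some instance with effect $\pm v$.*

*(b) Suppose instead that contexts are i.i.d. on a finite set and are revealed one at a time. Then the same holds with error probability at least $\frac12\mathbb P(\max_x n_x\le n)$.*

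**Remark.** The construction needs only that the policy can give the executed arm any mean in $[-\rho,\rho]$. It therefore also applies to a deterministic projection gate that permits both arms, using policies that play each arm with probability at least $1/4$.

### 4.2 Theorem 2 — Minimax Value of a Log

**Theorem 2 (Minimax Value of a Log).** *For every schedule and every $\rho\in(0,1/2]$,*

$$\mathcal R_{\rm blind}\asymp\min_{k\ge1}\Big(\frac{\rho}{\sqrt k}+\frac1{\sqrt{N_k}}\Big),\qquad \mathcal R_{\rm ord}\asymp\min\Big(\rho+\frac1{\sqrt N},\ \frac1{\sqrt{N_2}}\Big).$$

*Proof sketch.* Theorem 1 removes all information from contexts visited fewer than about $(\rho/v)^2$ times. The remaining contexts are handled by a two-point bound. Stratified comparisons attain the first rate, and differences of paired visits attain the second. The full proof is in Appendix A.3. ∎

**Corollary 2.** *If $d$ contexts are each visited $n\ge2$ times, then*

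$$\mathcal R_{\rm blind}\asymp\sqrt{\frac{1+\rho^2d}{N}},\qquad \mathcal R_{\rm ord}\asymp\frac1{\sqrt N}.$$

*For $\rho=1/2$ and any schedule, $\mathcal R_{\rm blind}\asymp(\max_x n_x)^{-1/2}$.*

**Implication.** At $\rho=1/2$, an order-blind analyst loses only a constant factor by keeping the most visited context and deleting the rest of the log. Letting $d\to\infty$ also shows that the scale $\rho/\sqrt n$ in Theorem 1 cannot be increased beyond a constant factor.

### 4.3 Theorem 3 — Cold-Start Compression

After reading the log, a learner proposes arms through the same gate for $T$ live episodes, on any fixed sequence of the logged contexts. It may use the live data in any way. Its regret is the expected shortfall in reward relative to always proposing the better arm.

**Theorem 3 (Cold-Start Compression).** *Let $\rho=1/2$, and let the log visit each of $d$ contexts $n\ge2$ times. The minimax live regret is*

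$$\asymp\frac{T}{\sqrt{T+N/d}}\ \text{ if the log is read order-blind},\qquad \asymp\frac{T}{\sqrt{T+N}}\ \text{ if its order is used}.$$

*Proof sketch.* Twin states have reward means within $O(v)$ of each other, so separating them takes on the order of $v^{-2}$ live episodes. The full proof is in Appendix A.4. ∎

**Implication.** An order-blind warm start improves on the cold-start rate $\sqrt T$ only when $N\gg dT$.

The loss requires a policy that is both unknown and adaptive.

**Proposition 1.** *An order-blind rule attains the upper bound on $\mathcal R_{\rm ord}$ in Theorem 2 if the prior policy is known, or if it never reads rewards.*

## 5 Instantiations

The success probability is $(1+u)/2$. Each curve below satisfies the assumption of §3.3.

| Model | $u(z)$ | Effect common to all contexts |
|---|---|---|
| Additive composition | $z$ | risk difference $v$ |
| Multiplicative composition | $e^z-1$ | risk ratio $e^{2v}$ |
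| Logistic booking model | $\tanh(z/2)$ | odds ratio $e^{2v}$ |

Now read each context as a trial of $n$ patients with one interim change of allocation. Corollary 1 says that the published tables cannot distinguish a common log odds ratio of $c/\sqrt n$ from one of $-c/\sqrt n$. This holds for any number of trials. It holds even when the population law of the baselines is known, because $w$ is the same for both signs.

## 6 Open Problems and Future Work

**Other rewards and features.** We do not know whether exact twins exist for Gaussian rewards. It is also open whether the factor $d$ persists for Gaussian features.

**Coarse timestamps.** A log may record only the month of each episode. How does the minimax rate depend on the number of recorded periods?

## 7 Limitations

- The bounds are worst-case over prior policies. A policy may be tuned to the baseline of a context, as an incumbent's forecast would be. We do not claim that typical logs are this unfavourable.
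- We treat two arms, binary rewards and a lookup-table scaler, which is a linear scaler with one-hot features.
- As in GDCB, the historical tuples do not record overrides. With our gate, override flags would expose a randomised subsample.

## 8 Conclusion

A stationary gate does not make an arbitrary log as useful as live data to a posterior update. In the worst case the log loses a factor $1+\rho^2d$ of its size, and no order-blind method recovers it. In our model, using the order of the episodes recovers it in full, without propensities.

## A Formal Proofs

### A.1 Three lemmas on ladders

The **ladder graph** has states $s=(j,i)\in\{0,\dots,L\}\times\{0,1\}$, where $j$ is the *column* of $s$. Its edges are the *rails* $(j,i)\sim(j+1,i)$ and the *rungs* $(j,0)\sim(j+2,1)$.

**Lemma A (Matching).** *Let $m_0,\dots,m_L>0$ and $m_{-1}=m_{L+1}=0$. Suppose that $m_j\le m_{j-1}+m_{j+1}$ for $0\le j\le L$. Then there is a symmetric $M(s,s')\ge0$, supported on edges, such that $\sum_{s'}M((j,i),s')=m_j$ for every state $(j,i)$.*

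*Proof.* Put

$$A_j=\sum_{0\le l\le j}(m_l-m_{l-1})_+,\qquad B_j=\sum_{0\le l\le j}(m_{l-1}-m_l)_+.$$

The interval $I_j=[B_j,A_j)$ has length $m_j$, and both its endpoints are nondecreasing in $j$. By hypothesis,

$$A_{j-1}-B_{j+1}=\min(m_j,m_{j-1})+\min(m_j,m_{j+1})-m_j\ge0,$$

so $I_j\subseteq I_{j-1}\cup I_{j+1}$. Hence each set $J_z=\{j:z\in I_j\}$ consists of consecutive columns and is not a singleton.

Split $J_z$ into blocks of two or three consecutive columns. A block of two is perfectly matched by its rails. A block $\{j,j+1,j+2\}$ is perfectly matched by

$$(j,0)\sim(j+2,1),\qquad (j+1,0)\sim(j+2,0),\qquad (j,1)\sim(j+1,1).$$

Fix one such matching for each possible set $J_z$. Let $M(s,s')$ be the Lebesgue measure of the set of $z$ whose matching contains $\{s,s'\}$. The row sum at $(j,i)$ is then $|I_j|=m_j$. ∎

Fix $v>0$. A **ladder of spacing $h$ and reach $y^*$** assigns a value $\delta_s\in[-1/4,1/4]$ to each state and a number $y_j$ to each column, subject to three conditions. Here $y_s$ denotes the number of the column of $s$, and $\beta_s,\gamma_s$ are given by (1).

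- **(L1)** $h\le y_{j+1}-y_j\le2h$, $\ |y_j|\le\frac18$, $\ y_{L-1}=-y_1=y^*$, and $|\beta_s|+\gamma_s\le\frac14$.
- **(L2)** On every edge, $\displaystyle y_{s'}-y_s=\beta_{s'}-\beta_s-\frac{(\gamma_s+\gamma_{s'})^2}{\beta_{s'}-\beta_s}$.
- **(L3)** On every edge, $2(\gamma_s+\gamma_{s'})/\rho\le|\beta_{s'}-\beta_s|\le5h$.

Condition (L2) is unchanged when $s$ and $s'$ are exchanged.

**Lemma B (Posterior weights).** *Suppose $80nh^2\le y^*$. For integers $n_+,n_-\ge0$ with $n_++n_-\le n$, the sequence*

$$m_j=e^{-y_j^2/(20h^2)}\,(1+4y_j)^{n_+}(1-4y_j)^{n_-}$$

*satisfies the hypothesis of Lemma A.*

*Proof.* Write $m_j=e^{\psi(y_j)}$. Since $y^*\le1/8$, we have $nh^2\le1/640$. On $[-1/8,1/8]$ it follows that

$$\Big|\psi'(y)+\frac y{10h^2}\Big|\le8n\le\frac{y^*}{10h^2},\qquad \psi''\ge-\frac1{10h^2}-64n\ge-\frac1{5h^2}.$$

The first bound gives $m_L\le m_{L-1}$ and $m_0\le m_1$.

For an interior column $j$, let $p=\psi'(y_j)$ and let $g_-,g_+\in[h,2h]$ be the two adjacent gaps. Taylor's theorem gives

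$$m_{j-1}+m_{j+1}\ge m_j\,e^{-2/5}\big(e^{-pg_-}+e^{pg_+}\big).$$

By convexity, the average of these two exponentials with weights $g_+/(g_-+g_+)$ and $g_-/(g_-+g_+)$ is at least $1$. Both weights are at most $2/3$, so the sum of the exponentials is at least $3/2$. Finally, $\frac32e^{-2/5}>1$. ∎

For $u(z)=z$, condition (L2) has an explicit solution. Let $t_l$ be the positive root of $t-4v^2/t=lh$. Up to translation, take $y_j=jh$ and $\beta_{(j,i)}=jt_1+i(t_2-2t_1)$. For a general curve, the gaps must vary so that the rungs still fit.

**Lemma C (Existence).** *There are $\kappa_0,h_0,y_0^*>0$, depending only on $u$, with the following property. For $\rho\in(0,1/2]$, $h\in(0,h_0]$ and $v=\kappa_0\rho h/(2u'(0))$, there is a ladder of spacing $h$ and reach at least $y_0^*$.*

*Proof.* The proof has four steps.

**Step 1: Coordinates.** The map $(\delta,v)\mapsto(\beta,v)$ is a local diffeomorphism at the origin. Since $\gamma$ vanishes at $v=0$, we can write $\gamma=vG(\beta,v)$, with $G$ smooth and $G(0,0)=u'(0)$. Treat $h$ and $\kappa$ as free parameters and set $v=\kappa h/(2u'(0))$. The half-gaps at levels $\beta$ and $\beta'$ then satisfy

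$$(\gamma+\gamma')^2=\kappa^2h^2K(\beta,\beta',v),$$

where $K$ is smooth and $K(0,0,0)=1$.

**Step 2: One edge.** For $\eta\in[1,4]$, consider the following equation in $f$:

$$f\cdot(\eta+\kappa^2f)=K(\beta,\ \beta+h\eta+h\kappa^2f,\ v).$$

At $\beta=h=\kappa=0$ it reads $f\eta=1$. By the implicit function theorem and compactness of $[1,4]$, it has a solution $f(\beta,\eta)$ for $|\beta|,|h|,|\kappa|\le\epsilon$. This solution is smooth in all four variables and equals $1/\eta$ at the origin. Put

$$S_\eta(\beta)=\beta+h\eta+h\kappa^2f(\beta,\eta).$$

With $t=S_\eta(\beta)-\beta$ we have $t-\kappa^2h^2K/t=h\eta$. So the levels $\beta$ and $S_\eta(\beta)$ satisfy (L2) with $y$-increment $h\eta$.

For $\eta,z\in[1,2]$, define

$$H(\beta,\eta,z)=f(\beta,\eta)+f(\beta,z)-f(\beta,\eta+z).$$

This function is symmetric in $\eta$ and $z$. At the origin, $\partial_zH=-z^{-2}+(\eta+z)^{-2}\le-5/36$. Shrink $\epsilon\le1/4$ so that, throughout the range,

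$$0<f\le2,\quad K\le4,\quad \partial_zH\le-\tfrac18,\quad |\delta|\le\tfrac14,\quad |\beta|+|\gamma|\le\tfrac14.$$

Set $\kappa_0=\epsilon$ and $\kappa=\kappa_0\rho$. Then $h\le t\le5h$ and $2(\gamma+\gamma')\le4\kappa h\le\rho h$, which gives (L3).

**Step 3: The recurrence.** Write

$$\beta_{(j,1)}=p_j,\qquad \beta_{(j,0)}=p_j+h\kappa^2\Delta_j,\qquad y_{j+1}-y_j=h\eta_j.$$

Both rails satisfy (L2) if

$$p_{j+1}=S_{\eta_j}(p_j),\qquad \Delta_{j+1}=\Delta_j+f(p_j+h\kappa^2\Delta_j,\eta_j)-f(p_j,\eta_j).$$

The rung from column $j$ satisfies (L2) if $S_{\eta_j+\eta_{j+1}}(\beta_{(j,0)})=p_{j+2}$. After division by $h\kappa^2$, this condition is $F_j(\eta_{j+1})=0$, where

$$F_j(z)=f(p_j,\eta_j)+f(p_{j+1},z)-f(p_j+h\kappa^2\Delta_j,\ \eta_j+z)-\Delta_j.$$

Call $j$ *regular* if $|p_j|\le\epsilon/2$, $|\Delta_j|\le5$ and $\eta_j\in[5/4,7/4]$. For regular $j$ and small $h$, uniformly in $j$, $\kappa$ and $z\in[1,2]$,

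$$p_{j+1}-p_j=O(h),\quad \Delta_{j+1}-\Delta_j=O(h),\quad F_j(z)=H(p_j,\eta_j,z)-\Delta_j+O(h).\tag{2}$$

**Step 4: The recurrence runs for order $1/h$ steps.** Start from $p_0=0$, $\eta_{-1}=\eta_0=3/2$ and $\Delta_0=H(0,3/2,3/2)$, so that $|\Delta_0|\le4$. Suppose that $0,\dots,j$ are regular and that $F_l(\eta_{l+1})=0$ for all $l<j$. Then

$$\Delta_j=H(p_j,\eta_j,\eta_{j-1})+O(h).$$

For $j=0$ this holds by definition. For $j\ge1$ it follows from $F_{j-1}(\eta_j)=0$, from (2) and from the symmetry of $H$. Only the preceding step is used, so the implied constant does not grow with $j$. Consequently,

$$F_j(z)=H(p_j,\eta_j,z)-H(p_j,\eta_j,\eta_{j-1})+O(h).$$

Since $\partial_zH\le-1/8$, the continuous function $F_j$ has a root $\eta_{j+1}=\eta_{j-1}+O(h)$.

By induction, $|p_j|$, $|\Delta_j-\Delta_0|$ and $|\eta_j-3/2|$ are all at most $Cjh$. Hence every $j\le L=\lfloor c_1/h\rfloor$ is regular, for a small constant $c_1\le1/8$. Translate the $y_j$ so that $y_1=-y_{L-1}$. Then $|y_j|\le Lh\le1/8$. Moreover $y^*\ge(L-2)h/2\ge c_1/4$ whenever $h\le c_1/6$. This gives (L1). ∎

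### A.2 Proof of Theorem 1 (Twin Logs) and Corollary 1

Put $h=2u'(0)v/(\kappa_0\rho)$. If $c_0$ is small enough, then $h\le h_0$ and $80nh^2\le y_0^*$. Take the ladder of Lemma C, and let $w(s)\propto e^{-y_s^2/(20h^2)}$.

**Step 1: An identity on each edge.** Suppose the state is $s$, the effect is $\sigma v$, and the executed arm has mean $\lambda$. The law of $(e,r)$ in one visit is

$$\ell^\sigma_{s,\lambda}(e,r)=\tfrac14(1+\lambda e)\big(1+r(\beta_s+\sigma\gamma_se)\big)=\tfrac14\big[1+\lambda e+(\beta_s+\sigma\lambda\gamma_s)r+(\sigma\gamma_s+\lambda\beta_s)er\big].$$

Define also the law $q_s(e,r)=\frac14(1+4y_sr)$. For an ordered edge $(s,s')$, put

$$\mu=\mu(s,s')=\frac{\gamma_s+\gamma_{s'}}{\beta_{s'}-\beta_s}.$$

Then

$$\ell^+_{s,\mu}-\tfrac14q_s=\ell^-_{s',\mu}-\tfrac14q_{s'}.\tag{3}$$

Indeed, the coefficients of $1$ and $e$ agree by inspection. Those of $er$ agree by the choice of $\mu$, and those of $r$ agree by (L2).

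**Step 2: The policy $\pi_s^\sigma$.**

1. Propose uniformly for the first $\operatorname{Bin}(n,1/2)$ visits.
2. Mark each of these visits independently, with probability $q_s(e,r)/(2\ell^\sigma_{s,0}(e,r))$. By (L1), the numerator is at most $3/8$ and the denominator is at least $3/8$.
3. Let $U$ be the table of the marked visits, and let $n_\pm$ count its rewards $\pm1$. Lemmas B and A give weights $m_j(U)$ and a symmetric matrix $M_U$. We fix one $M_U$ for each $U$, independently of $s$ and $\sigma$. Draw a partner $\tilde s$ with probability $M_U(s,\tilde s)/m_j(U)$, where $j$ is the column of $s$.
4. Label the pair by $s^\sigma=s$ and $s^{-\sigma}=\tilde s$, and put $\mu=\mu(s^+,s^-)$. For the remaining visits, propose i.i.d. arms with mean $2\mu/\rho$.

The last step is feasible by (L3), and it gives the executed arm mean $2\mu$.

**Step 3: The marked visits.** Given $s$, each first-stage visit is marked with probability $1/2$. The numbers of marked, unmarked first-stage, and second-stage visits are therefore $\operatorname{Multinomial}(n;\frac14,\frac14,\frac12)$. Given these numbers, the marked visits are i.i.d. with law $q_s$. Independently, the unmarked first-stage visits are i.i.d. with law $2\ell^\sigma_{s,0}-q_s$.

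It follows that $\mathbb P_\sigma(s,U)=b(U)\,m_j(U)$, for a factor $b(U)$ that depends on neither $s$ nor $\sigma$. By the symmetry of $M_U$,

$$\mathbb P_\sigma(s^+,s^-,U)=b(U)\,M_U(s^+,s^-)\quad\text{for both signs }\sigma.\tag{4}$$

**Step 4: The other visits.** Condition on $(s^+,s^-,U)$, and let $|U|$ be the number of marked visits. The partner was drawn using only $s$ and $U$. So the number of unmarked first-stage visits is still $\operatorname{Bin}(n-|U|,1/3)$, and their law is unchanged.

The table of all $n-|U|$ unmarked visits, from both stages, is thus multinomial with cell law

$$\tfrac13\big(2\ell^\sigma_{s^\sigma,0}-q_{s^\sigma}\big)+\tfrac23\ell^\sigma_{s^\sigma,2\mu}=\tfrac43\big(\ell^\sigma_{s^\sigma,\mu}-\tfrac14q_{s^\sigma}\big).$$

Here we used that $\ell$ is affine in $\lambda$. By (3), this law does not depend on $\sigma$. Combining this with (4),

$$\text{the joint law of }(s^+,\ s^-,\ \text{table})\text{ does not depend on }\sigma.\tag{5}$$

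This proves Theorem 1. ∎

*Proof of Corollary 1.* For (a), run the construction independently in each context. The tables then have the same joint law under both signs. The two averaged error probabilities therefore sum to $1$.

For (b), draw an independent state $s_x$ for each context, and let the first $\operatorname{Bin}(N,1/2)$ episodes form a common first stage. Call the collection of marked tables *good* if every $|U_x|\le n$. If it is good, draw the partners independently and continue as above in each context. Otherwise keep proposing uniformly.

Let $\nu$ be the context law. The marked episodes are i.i.d. with law $\nu(x)q_{s_x}(e,r)$. So on good collections, (4) holds with $\prod_xM_{U_x}$ in place of $M_U$. Step 4 holds with each cell law multiplied by $\nu(x)$. The two joint laws thus agree on an event of probability at least $\mathbb P(\max_xn_x\le n)$, and the two error probabilities sum to at least this amount. ∎

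### A.3 Proof of Theorem 2 (Minimax Value of a Log)

For $\pm1$ rewards with means $p,p'\in u([-1/2,1/2])$, we use the bound

$$\mathrm{KL}\le\frac{(p-p')^2}{1-p'^2}\le C(p-p')^2.\tag{6}$$

We also use Le Cam's inequality. If two mixtures with effects $\pm v$ give observation laws within total variation $1/2$, then every rule has worst-case simple regret at least $v/4$.

**Step 1: Order-blind lower bound.** Let $\varepsilon\le3/2$ be the minimum in the statement, and let $k$ be the least positive integer with $\rho/\sqrt k\le\varepsilon/2$. Then $N_k\le4/\varepsilon^2$. Take $v=c\varepsilon$ with $c$ small.

Every visited context with $n_x<k$ has $\rho/\sqrt{n_x}>\varepsilon/2$, so Theorem 1 applies to it. In the other contexts, take $\delta=0$ and uniform proposals. Run all contexts independently. By (6), the two laws of the tables have KL divergence at most $Cv^2N_k\le4Cc^2$. Pinsker's and Le Cam's inequalities give $\mathcal R_{\rm blind}\ge c\varepsilon/4$.

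**Step 2: Ordered lower bound.** Let $\varepsilon$ be the second minimum in the statement, and take $v=c\varepsilon$.

If $\varepsilon\le2\rho$, apply Theorem 1 to the contexts visited once. For these contexts the table is the whole record. The other contexts account for $N_2\le\varepsilon^{-2}$ episodes and are treated as in Step 1.

If $\varepsilon>2\rho$, then $N\le4/\varepsilon^2$, and we take $\delta=0$ and uniform proposals everywhere. In both cases the ordered logs have KL divergence $O(c^2)$.

**Step 3: A template for the upper bounds.** Put $\xi_t=r_t-\beta(x_t)-\gamma(x_t)e_t$. Each rule below reports the sign of a statistic

$$Z=\sum_x\gamma(x)D_x+W,\qquad D_x\ge0.$$

Let $D=\sum_xD_x$. An error forces $|W|\ge c|v|D$. So for any $D_0>0$,

$$|v|\,\mathbb P(\text{error})\le\frac{C\,\mathbb E|W|}{D_0}+\mathbb P(D<D_0).\tag{7}$$

Draw all the gate's acceptance flags $o_t\in\{0,1\}$ and coins $\omega_t\in\{\pm1\}$ in advance. Then $|e_t-\omega_t|\le2o_t$. Given all flags and coins, the past and $e_t$, the noise $\xi_t$ has mean zero and variance at most $1$.

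For $k\ge2$, pair consecutive visits within each context that has $n_x\ge k$. This gives at least $N_k/3$ disjoint pairs. Let $Q$ count the pairs in which both visits are overridden and the two coins differ. Then $Q$ is binomial with mean at least $N_k/24$. By Chebyshev's inequality,

$$\mathbb P(2Q<N_k/24)\le96/N_k.\tag{8}$$

**Step 4: Order-blind upper bound.** For $k=1$, take $Z=\sum_te_tr_t$. Then $D=N$ and

$$W=\sum_te_t\xi_t+\sum_t\omega_t\beta(x_t)+\sum_t(e_t-\omega_t)\beta(x_t).$$

Hence $\mathbb E|W|\le2\sqrt N+2\rho N$, and (7) gives the bound $O(\rho+N^{-1/2})$.

For $k\ge2$, restrict all sums to contexts with $n_x\ge k$, and use bars for averages within a context. Take the Mantel–Haenszel statistic $Z=\sum_t(e_t-\bar e_{x_t})r_t$. Then $D=\sum_t(e_t-\bar e_{x_t})^2$. A pair with opposite arms contributes at least $2$ to this sum, so $D\ge2Q$. With $\Xi_x=\sum_{t:x_t=x}\xi_t$, we have

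$$W=\sum_t(e_t-\bar\omega_{x_t})\xi_t-\sum_x(\bar e_x-\bar\omega_x)\,\Xi_x.$$

Given the flags and coins, the first sum is a martingale with weights bounded by $2$. In the second sum, $|\bar e_x-\bar\omega_x|\le2\bar o_x$, and the conditional mean of $|\Xi_x|$ is at most $\sqrt{n_x}$. Therefore

$$\mathbb E|W|\le2\sqrt{N_k}+2\rho\sum_x\sqrt{n_x}\le2\sqrt{N_k}+2\rho N_k/\sqrt k.$$

Now (7) and (8) give the bound $O(\rho/\sqrt k+N_k^{-1/2})$. Both statistics are functions of the tables.

**Step 5: Ordered upper bound.** The rule for $k=1$ is still available. Alternatively, use the pairs $t<t'$ for $k=2$ and take $Z=\sum e_t(r_t-r_{t'})$. Then

$$D=\sum(1-e_te_{t'})\ge2Q,\qquad W=\sum e_t(\xi_t-\xi_{t'}).$$

The weight $e_t$ is determined before either reward of its pair is drawn. So $W$ is a martingale and $\mathbb E|W|\le\sqrt{N_2}$. By (7) and (8), the risk is $O(N_2^{-1/2})$. ∎

Corollary 2 follows by evaluating the two formulas, with $k=\max_xn_x$.

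### A.4 Proof of Theorem 3 (Cold-Start Compression)

A wrong proposal in context $x$ costs $2\rho|\gamma(x)|\asymp|v|$.

**Step 1: Upper bounds.** Committing to the recommendation of Theorem 2 costs $O(T/\sqrt n)$ in the order-blind case and $O(T/\sqrt N)$ in the ordered case. Alternatively, the learner can ignore the log and run Exp3. With two arms and bounded rewards, its expected regret against the best fixed arm is $O(\sqrt T)$ (Auer et al., 2002). Since $n=N/d$, the better of the two options gives the stated bounds.

**Step 2: Order-blind lower bound.** Take $v=c/\sqrt{T+n}$ and use independent twins in all contexts. Give the learner every pair $(s^+,s^-)$ as well as the tables. By (5), this information has the same law under both signs.

Given this information, (L3) shows that the two candidate mean rewards differ by $O(h)=O(v)$ for every context and arm. By (6) and the chain rule, the whole interaction has KL divergence $O(Tv^2)=O(c^2)$. For small $c$, its total variation is at most $1/2$. Each live proposal is then wrong with probability at least $1/4$, averaged over the two signs. The regret is $\Omega(Tv)$.

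**Step 3: Ordered lower bound.** Take $\delta=0$, uniform logging and $v=c/\sqrt{T+N}$. The log and the live phase together have KL divergence $O((N+T)v^2)$. The argument of Step 2 then applies. ∎

### A.5 Proof of Proposition 1

The probability of an ordered log is a product of two factors. One comes from the policy and the gate, and it does not involve $(\delta,v)$. The other is the reward likelihood, which depends on the log only through the tables. If the policy is known, the law of the ordered log given the tables is therefore known. The analyst can sample from this law and apply the ordered rule.

If the policy never reads rewards, condition on all the executed arms. The $\xi_t$ are then independent and centred. The Mantel–Haenszel statistic with $k=2$ satisfies $\mathbb EW^2\le\mathbb ED\le N_2$, so (7) and (8) give risk $O(N_2^{-1/2})$. The rule for $k=1$ gives the other term of the minimum. ∎
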